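# The Sherali-Adams SDP System applied to Vertex Cover: A Short Proof of Tight Integrality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbas, Georgiou and Magen showed that the level-5 Sherali-Adams SDP for VERTEX COVER has integrality gap $2-\epsilon$. This relaxation is the Sherali-Adams LP together with one global semidefinite constraint on the second moments. We give a short, self-contained proof of their theorem. For each fixed $\epsilon>0$, the same proof reaches level $\Omega_\epsilon(\sqrt{\log n})$ on an infinite family of $n$-vertex graphs. It therefore also yields their LP theorem and the superconstant-level SDP gap that they conjectured.

We start from a Gaussian threshold set, whose moment matrix is automatically positive semidefinite. A very small quadratic term makes this matrix vanish on the edges. Local distributions are then fitted to the matrix by adding mass to sets of at most two vertices. The proof needs neither Taylor expansions nor the Frankl-Rödl theorem.

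## 1 Introduction

The VERTEX COVER problem asks for a smallest set of vertices that meets every edge of a given graph. Equivalently, it asks for the complement of a largest independent set. A maximal matching gives a 2-approximation. Khot and Regev [KR08] ruled out every smaller constant under the Unique Games Conjecture, and a recent preprint [Ope26] obtains NP-hardness without that assumption.

Integrality gaps give unconditional lower bounds against particular relaxations. The gap of a relaxation on a graph is the size of a minimum vertex cover divided by the optimum of the relaxation. The Sherali-Adams system [SA90] strengthens the basic LP by asking for consistent distributions of vertex covers on all small sets of vertices. The Sherali-Adams SDP system also asks that the moment matrix indexed by sets of size at most one be positive semidefinite. Section 3 gives the exact definition.

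For the LP system, Charikar, Makarychev and Makarychev [CMM09] obtained gap $2-\epsilon$ at $n^{\Omega_\epsilon(1)}$ levels. For the SDP system, Benabbas, Georgiou and Magen [BGM10, Theorem 1.2] obtained gap $2-\epsilon$ at level 5. The conference version, written with Chan [BCGM11], reaches level 6 by the same approach. We give a simpler argument, which proves the following.

**Theorem 1.1.** *For every $\epsilon\in(0,1/2)$ there is an infinite family of graphs with the following properties. A member with $n$ vertices has no vertex cover of size less than $(1-\epsilon)n$. Its level-$r$ Sherali-Adams SDP has a solution of value at most $(1/2+\epsilon)n$ whenever*
$$2\le r\le \tfrac15\,\epsilon^{5/2}\sqrt{\log_2 n}.$$
*In particular, the integrality gap at these levels is at least $2-6\epsilon$.*

After rescaling $\epsilon$, the case $r=5$ gives Theorem 1.2 of [BGM10]. Dropping the global semidefinite constraint gives their Theorem 1.1, the LP gap at level $\Omega(\sqrt{\log n/\log\log n})$. Letting $\epsilon$ tend to zero slowly gives the gap asserted in their Conjecture 8.3:

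**Corollary 1.2.** *For every integer function $r(n)\ge2$ with $r(n)=o(\sqrt{\log n})$, there is an infinite family of graphs on which the level-$r(n)$ Sherali-Adams SDP has integrality gap $2-o(1)$.*

**Outline of the method:** We work with independent sets. The vertices are points of the cube $\{-1,1\}^m$, and the edges join nearly antipodal pairs with one fixed inner product $-\ell$. A Gaussian halfspace that narrowly misses the origin selects a random set $H$ containing each vertex with probability almost $1/2$. It contains both ends of a given edge with probability only $c=e^{-\Omega_\epsilon(\sqrt m)}$. Consider the matrix
$$A_{uv}=\mathbb P[u,v\in H]+c\big((u\cdot v+\ell)^2-1\big).$$
It is a sum of Gram matrices, and it is zero on the edges.

It remains to find local distributions that match $A$. On a small set of vertices, we obtain an independent set from $H$ by discarding the rare outcomes in which the relevant projection of the Gaussian vector is long. The resulting pair probabilities lie *below* the entries of $A$, by an amount exponentially small in $\sqrt m$. A shortfall on a non-edge $\{u,v\}$ can be filled by giving more mass to the outcome $\{u,v\}$ itself. Keeping the distributions consistent then costs a small increase of the diagonal and a rescaling, and both preserve semidefiniteness.

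**Comparison to other works:** The closest works are [BGM10, BCGM11], which contain the only earlier proofs of a tight gap for this system that we know of. They fix the local distributions first and then prove that the resulting moment matrix is positive semidefinite. In [BGM10] this takes:

- a high-degree tensoring polynomial of Charikar [Cha02];
- an exact integral formula for the pair probabilities, and an estimate of their average;
- a case analysis of Taylor coefficients, completed by numerical checks.

Choosing the matrix first removes all of these steps. We also replace the Frankl-Rödl theorem [FR87] by a one-paragraph dimension count, since we are free to make the forbidden distance twice a prime. Our solution differs from theirs, and we make no claim about their conjecture on the signs of Taylor coefficients.

Several ingredients are borrowed. The experiment of Section 4 is a Gaussian version of the low-dimensional spherical cap experiment of [BGM10]. Giving some mass to the empty independent set is their "boosting" step. Gaussian thresholds were used to find independent sets by Karger, Motwani and Sudan [KMS98]. The use of Frankl-Rödl graphs for VERTEX COVER goes back to Kleinberg and Goemans [KG98], and the use of a tensoring polynomial minimized on the edges to Charikar [Cha02]. Turning an approximately feasible solution into an exact one by a small mixture is in the spirit of Raghavendra and Steurer [RS09]. Here the mixture must also respect the hard edge constraints. Finally, Lemma 2.2 is the classical argument of Frankl and Wilson [FW81], in the polynomial form of Alon, Babai and Suzuki [ABS91] (see also [Fra86]). No result of these papers is assumed below.

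## 2 Preliminaries

We write $J$ for the all-ones matrix and $\mathrm{Id}$ for the identity. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite.

**Definition 2.1.** (*Frankl-Rödl graphs with distance $2p$*) Let $p$ be an odd prime, let $1\le k\le p$ be an integer, and put
$$m=2p+k,\qquad \ell=2p-k.$$
The graph $G_{p,k}=(V,E)$ has as vertices the $n=2^{m-1}$ vectors of $\{-1,1\}^m$ with an even number of entries $-1$. Two vertices are adjacent when their Hamming distance $d(u,v)$ equals $2p$.

Since $u\cdot v=m-2d(u,v)$, we have
$$uv\in E\iff u\cdot v=-\ell\iff\|u+v\|^2=4k. \tag{1}$$

**Lemma 2.2.** *Every independent set of $G_{p,k}$ has size at most $(m/k^2)\,n$.*

*Proof.* Let $I$ be independent. For $u\in I$ define $\varphi_u:\{-1,1\}^m\to\mathbb F_p$ by
$$\varphi_u(x)=1-(m-u\cdot x)^{p-1}.$$
Then $\varphi_u(u)=1$. For any other $v\in I$, the distance $d(u,v)$ is even, at most $3p$, and different from $0$ and $2p$. Hence $p$ does not divide $m-u\cdot v=2d(u,v)$, and $\varphi_u(v)=0$ by Fermat's little theorem. The functions $\varphi_u$ are therefore linearly independent. As $x_i^2=1$, they lie in the span of the multilinear monomials of degree less than $p$. For $X\sim\mathrm{Bin}(m,1/2)$, symmetry and Chebyshev's inequality now give
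$$|I|\le\sum_{i<p}\binom mi=2^m\,\mathbb P\Big[X<\frac m2-\frac k2\Big]\le 2^{m-1}\frac m{k^2}.\qquad\square$$

## 3 Strong Relaxations for VERTEX COVER

Let $G=(V,E)$ be a graph on $n$ vertices and let $r\ge2$. The *level-$r$ Sherali-Adams SDP*, which is relaxation (7) of [BGM10], has a variable $y_S$ for each $S\subseteq V$ with $|S|\le r$. Here $y_\emptyset=1$ and $y_{\{u\}}\in[0,1]$. It minimizes $\sum_u y_{\{u\}}$ subject to
$$\big(y_{S\cup T}\big)_{S,T\subseteq U}\succeq0\qquad\text{for } |U|\le r, \tag{2}$$
$$\big(y_{S\cup T\cup\{u\}}+y_{S\cup T\cup\{v\}}-y_{S\cup T}\big)_{S,T\subseteq U}\succeq0\qquad\text{for } uv\in E,\ |U|\le r-1, \tag{3}$$
$$\big(y_{S\cup T}\big)_{|S|,|T|\le1}\succeq0. \tag{4}$$
Without (4), this is the level-$r$ Sherali-Adams LP.

For $t\ge2$, a *$t$-local family* assigns to every $U\subseteq V$ with $|U|\le t$ a random independent set $I_U\subseteq U$, in such a way that $\mathbb P[S\subseteq I_U]$ is the same for all $U\supseteq S$. By inclusion-exclusion, the whole distribution of $I_U\cap S$ is then the same for all $U\supseteq S$. The *pair matrix* of the family has entries $\mathbb P[u,v\in I_U]$, for any $U$ containing $u$ and $v$. Its diagonal entries are $\mathbb P[u\in I_U]$.

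The following translation is standard.

**Fact 3.1.** *Suppose that the pair matrix $Z$ of a $t$-local family has all diagonal entries equal to $z$, and that $Z\succeq z^2J$. Then for $2\le r\le t-1$ the level-$r$ Sherali-Adams SDP has a solution of value $(1-z)n$.*

*Proof.* Put $y_S=\mathbb P[S\cap I_U=\emptyset]$ for any $U\supseteq S$, so that $y_{\{u\}}=1-z$. A constraint of type (2) or (3) involves a set $W$ of at most $r+1\le t$ vertices. Let $x$ be the indicator vector of $W\setminus I_W$, and let $\xi=(\prod_{w\in S}x_w)_{S\subseteq U}$. The matrix in (2) is $\mathbb E[\xi\xi^T]$. The matrix in (3) is $\mathbb E[(x_u+x_v-1)\xi\xi^T]$, and $x_u+x_v\ge1$ because $I_W$ is independent. So both are positive semidefinite.

In (4), the Schur complement of the entry $y_\emptyset=1$ has entries
$$y_{\{u,v\}}-y_{\{u\}}y_{\{v\}}=(1-2z+Z_{uv})-(1-z)^2=Z_{uv}-z^2.$$
It is positive semidefinite by assumption. $\square$

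## 4 Local Distributions from a Gaussian Threshold

Fix $\epsilon\in(0,1/2)$, a graph $G_{p,k}$, and an integer $t$ with
$$2\le t\le\frac{\epsilon^2m}{4k}. \tag{5}$$
Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and define
$$H=\{u\in V: g\cdot u>\epsilon\sqrt m\},\qquad K_{uv}=\mathbb P[u,v\in H].$$
Every vertex belongs to $H$ with the same probability
$$\mu=\mathbb P[N(0,1)>\epsilon]\ge\frac12-\frac{\epsilon}{\sqrt{2\pi}}\ge\frac{1-\epsilon}2. \tag{6}$$
The matrix $K-\mu^2J$ is the covariance matrix of the indicator vector of $H$. Thus
$$K\succeq\mu^2J. \tag{7}$$

The set $H$ need not be independent, but a truncation makes it so locally.

**Experiment Truncated-Gaussian**

The input is a set $U\subseteq V$ with $|U|\le t$.

(a) Fix a $t$-dimensional linear subspace $L\subseteq\mathbb R^m$ containing $U$.

(b) Sample $g$, and let $g_L$ be its orthogonal projection onto $L$.

(c) Output $I_U=H\cap U$ if $\|g_L\|^2\le4t$, and $I_U=\emptyset$ otherwise.

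**Lemma 4.1.** *The experiment defines a $t$-local family. Its pair matrix $F$ satisfies $0\le K_{uv}-F_{uv}\le e^{-t/2}$ for all $u,v\in V$.*

*Proof.* If $u,v\in I_U$ were adjacent, then Cauchy-Schwarz, (1) and (5) would give
$$2\epsilon\sqrt m<g\cdot(u+v)=g_L\cdot(u+v)\le2\sqrt t\cdot2\sqrt k\le2\epsilon\sqrt m.$$
So $I_U$ is independent.

For nonempty $S\subseteq U$, the event $S\subseteq I_U$ says that $S\subseteq H$ and $\|g_L\|^2\le4t$. If $L'$ is another $t$-dimensional subspace containing $S$, some orthogonal map fixes the span of $S$ pointwise and carries $L$ onto $L'$. This map preserves the law of $g$. The probability of the event therefore depends only on $S$.

Finally, $K_{uv}-F_{uv}=\mathbb P[u,v\in H\text{ and }\|g_L\|^2>4t]$, and Markov's inequality gives
$$\mathbb P\big[\|g_L\|^2>4t\big]\le e^{-t}\,\mathbb E\,e^{\|g_L\|^2/4}=e^{-t}\,2^{t/2}\le e^{-t/2}.\qquad\square$$

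## 5 Two Corrections for the Sherali-Adams SDP Solution

We keep the setting of Section 4. The first correction makes $K$ vanish on the edges. By rotational invariance, $K_{uv}$ depends only on $u\cdot v$, so it takes a single value $c$ on all edges. Since $F$ is zero there, Lemma 4.1 gives $c\le e^{-t/2}$. Define
$$A_{uv}=K_{uv}+c\big((u\cdot v+\ell)^2-1\big),\qquad \beta=4m^2e^{-t/2}. \tag{8}$$

**Lemma 5.1.** *We have $A\succeq\mu^2J$. The matrix $A-F$ is zero on the edges, and all its entries lie in $[0,\beta]$.*

*Proof.* Since $\ell\ge1$, the expansion
$$(u\cdot v+\ell)^2-1=(u\otimes u)\cdot(v\otimes v)+2\ell\,(u\cdot v)+(\ell^2-1)$$
shows that $A-K$ is a nonnegative combination of Gram matrices. Hence $A\succeq K\succeq\mu^2J$ by (7).

On an edge, $u\cdot v+\ell=0$, so $A_{uv}=c-c=0=F_{uv}$. For every other pair, including $u=v$, the number $u\cdot v+\ell$ is a nonzero integer of absolute value at most $2m$. Lemma 4.1 then gives
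$$0\le A_{uv}-F_{uv}\le e^{-t/2}+c\,(4m^2-1)\le\beta.\qquad\square$$

The second correction adds the missing amount $A-F$ to the local distributions. It works in any graph.

**Lemma 5.2.** *Let $F$ be the pair matrix of a $t$-local family. Let $B$ be a symmetric matrix that is zero on the edges and has entries in $[0,\beta]$. If $t(t+1)\beta\le\epsilon$, then*
$$\frac{F+B+t\beta\,\mathrm{Id}}{1+\epsilon}$$
*is also the pair matrix of a $t$-local family.*

*Proof.* For each $U$, add the following masses to the distribution of $I_U$:

- mass $B_{uv}$ on each two-element set $\{u,v\}\subseteq U$;
- mass $B_{uu}+t\beta-\sum_{v\in U\setminus\{u\}}B_{uv}$ on each singleton $\{u\}\subseteq U$.

These masses are nonnegative, and only independent sets receive positive mass. The outcomes containing a given $u\in U$ gain exactly $B_{uu}+t\beta\le(t+1)\beta$ in total. So the whole added mass is at most $t(t+1)\beta\le\epsilon$. Bring it up to exactly $\epsilon$ by adding mass on $\emptyset$, and divide by $1+\epsilon$ to obtain a probability distribution.

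Let $S\subseteq U$ be nonempty. The mass added to outcomes containing $S$ is $B_{uu}+t\beta$ if $S=\{u\}$, is $B_{uv}$ if $S=\{u,v\}$ has two elements, and is zero if $|S|\ge3$. None of these values depends on $U$. The new distributions therefore form a $t$-local family with the stated pair matrix. $\square$

## 6 The Sherali-Adams SDP Tight Integrality Gap

*Proof.* (of Theorem 1.1) Fix $\epsilon$ and let $p$ tend to infinity through the primes. Take
$$k=\Big\lceil\sqrt{3p/\epsilon}\,\Big\rceil,\qquad m=2p+k,\qquad t=\Big\lfloor\frac{\epsilon^2m}{4k}\Big\rfloor.$$
All claims below are for sufficiently large $p$. We have $k\le p$ and $m/k^2\le3p/k^2\le\epsilon$. By Lemma 2.2, every vertex cover of $G_{p,k}$ has at least $(1-\epsilon)n$ vertices.

Since $m\sim2p$, we have $t\sim\epsilon^{5/2}\sqrt{m/24}$. Hence (5) holds, and with $\beta$ as in (8),
$$t-1\ge\tfrac15\,\epsilon^{5/2}\sqrt{\log_2n}\qquad\text{and}\qquad t(t+1)\beta\to0.$$
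By Lemma 5.1 we may apply Lemma 5.2 with $B=A-F$. This gives a $t$-local family with pair matrix
$$Z=\frac{A+t\beta\,\mathrm{Id}}{1+\epsilon}\succeq\frac{\mu^2}{1+\epsilon}\,J.$$
By (8), all diagonal entries of $Z$ have the same value $z$, and
$$\frac{\mu}{1+\epsilon}\le z\le\frac{\mu+(t+1)\beta}{1+\epsilon}.$$
The number $\mu>0$ depends only on $\epsilon$. Thus $z^2$ tends to $\mu^2/(1+\epsilon)^2$, which is strictly less than $\mu^2/(1+\epsilon)$. It follows that $Z\succeq z^2J$ for large $p$.

By (6), $z\ge\frac{1-\epsilon}{2(1+\epsilon)}\ge\frac12-\epsilon$. Fact 3.1 now gives a solution of value at most $(1/2+\epsilon)n$ at every level $2\le r\le t-1$. The integrality gap is at least
$$\frac{1-\epsilon}{1/2+\epsilon}\ge2-6\epsilon.\qquad\square$$

*Proof.* (of Corollary 1.2) For each $j\ge3$, apply Theorem 1.1 with $\epsilon=1/j$. Choose a graph from that family with $n\ge j$ so large that $r(n)\le\frac15j^{-5/2}\sqrt{\log_2n}$. Its gap at level $r(n)$ is at least $2-6/j$. The gap never exceeds 2, because in any feasible solution the vertices with $y_{\{u\}}\ge1/2$ form a vertex cover. $\square$
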